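# The Exact Constant in the Curse of Dimensionality for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

For $p\ge2$, smoothing with noise of variance $\sigma^2$ per coordinate is known to certify an $\ell_p$-radius of order at most $\sigma/d^{1/2-1/p}$ in dimension $d$. We determine the leading constant. For i.i.d. noise, the radius is at most $1+O(1/d)$ times the Gaussian certificate, with no assumption beyond the variance. For arbitrary noise with the same second moment, we find the optimal radius up to a factor $1+O((\log d/d)^{1/3})$, and show that mixtures of two centered Gaussians achieve it. With two classes there is a sharp threshold: Gaussian noise is asymptotically optimal if and only if the top class has probability at most $p_*\approx0.99903$. Above the threshold, an explicit mixture is better by a factor that tends to $\sqrt2$ as this probability tends to one.

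## 1. Introduction

A small change to an image can change the prediction of a neural network (Szegedy et al., 2014). Randomized smoothing guards against such changes by classifying noisy copies of the input and returning the most likely label (Lecuyer et al., 2019; Cohen et al., 2019). Suppose the two leading labels have probabilities $p_1>p_2$. For $p\ge2$, the certificate of Cohen et al. for the noise $\mathcal N(0,\sigma^2I)$ gives the $\ell_p$-radius
$$\frac{\sigma\rho_G}{d^{1/2-1/p}},\qquad \rho_G=\frac{\Phi^{-1}(p_1)-\Phi^{-1}(p_2)}2 .$$

To compare other distributions with this one, let $r_p^*$ be the largest radius that a noise $Z$ certifies from $(p_1,p_2)$, and put $\tau_p(Z)=r_p^*\,d^{1/2-1/p}/\sigma$. Kumar, Levine, Goldstein and Feizi (2020) proved, for symmetric continuous i.i.d. noise and $p_1\ge1/2$, that
$$\tau_p(Z)\le\frac1{2\sqrt2}\left(\frac1{\sqrt{1-p_1}}+\frac1{\sqrt{p_2}}\right).\tag{1}$$
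For generalized Gaussian noise, they obtained the bound $2\sqrt{\log(1/(1-p_1))}+2\sqrt{\log(1/p_2)}$. Blum et al. (2020) established the same dependence on $d$ for arbitrary additive noise, and Yang et al. (2020) did so for input-dependent noise. Hayes (2020), Wu et al. (2021) and Shu et al. (2024) studied further families. These works settle the exponent of $d$. They leave open how much the best noise gains over the Gaussian.

We answer this question as $d\to\infty$. Below, $C$ depends only on $p_1$ and $p_2$.

1. For every i.i.d. noise of variance at most $\sigma^2$ and all large $d$,
$$\tau_p(Z)\le\rho_G+C/d.$$
This replaces the right side of (1) by the best possible constant. See Theorem 2.

2. Over all noises with $\mathbb E\|Z\|_2^2\le d\sigma^2$, for $2\le p\le\infty$ and all large $d$,
$$\rho^*\le\sup_Z\tau_p(Z)\le\rho^*+C(\log d/d)^{1/3}.$$
The constant $\rho^*$ is the value of a finite-dimensional optimization problem that involves neither $d$ nor $p$. See Theorems 4 and 9.

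3. When $p_2=1-p_1$,
$$\rho^*=\max_{1/2<u\le1}\frac{\Phi^{-1}(1-p_2/u)-\Phi^{-1}(1/(2u))}{\sqrt u}.$$
This equals $\rho_G$ exactly when $p_1\le p_*\approx0.99903$. See Theorem 9.

We also give an explicit finite-dimensional bound for arbitrary noise (Theorem 8), and extend the constant $\rho^*$ to a class of input-dependent schemes (Theorem 10).

The closest results with sharp constants come from differential privacy. Dong, Su and Zhang (2021) proved the asymptotic optimality of Gaussian noise within a class of log-concave distributions. Wei, Bienstock and Polychroniadou (2026) proved it among all additive noises, for $\ell_2$ shifts and $(\varepsilon,\delta)$-privacy with $\delta$ small enough. They left the rate of convergence open. They compare a noise with an average of Gaussian privacy profiles, using an affine test with a radial correction, and then apply a tangent-line argument. Our Lemma 5 and Theorem 9 use the same two ideas.

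Their reduction averages the noise over rotations, which is unavailable here for two reasons. First, the $\ell_p$ ball is not rotation invariant. Second, a privacy guarantee imposes the same linear inequality on all shifts, while a certificate at $(p_1,p_2)$ allows a different inequality for each shift. We handle the first difficulty with a test that uses only corners of the cube, and the second with a concentration inequality over those corners.

## 2. Preliminaries and Notation

Fix $0<p_2<p_1$ with $p_1+p_2\le1$. The smoothed classifier returns the most likely label of a base classifier on $x+Z$. For $0<p\le\infty$, let $r_p^*$ be the supremum of the radii $r$ such that the prediction is constant on the $\ell_p$ ball of radius $r$ around $x$, for every base classifier whose two leading probabilities at $x$ are $p_1,p_2$.

As in Cohen et al. (2019) and Blum et al. (2020), base classifiers may be randomized. For noise without atoms this makes no difference, by the purification theorem of Dvoretzky, Wald and Wolfowitz (1951).

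Proofs are scaled so that $\sigma=1$. The positive constants $c,C,d_0$, and those in $O(\cdot)$, depend only on $p_1,p_2$. We write $G$ for a standard Gaussian vector independent of everything else, and
$$Q=1-\Phi,\qquad\alpha_1=1-p_1,\qquad\alpha_2=p_2,\qquad z_j=Q^{-1}(\alpha_j).$$
Thus $\alpha_2\le\alpha_1$ and $\rho_G=(z_1+z_2)/2>0$.

A *test* is a measurable map $T:\mathbb R^d\to[0,1]$. Its *size* is $\mathbb ET(Z)$. The best power against a shift $v$ is
$$\beta_v(\alpha)=\sup\{\mathbb ET(Z+v):\mathbb ET(Z)\le\alpha\}.$$
This function is concave and nondecreasing, and $\alpha\le\beta_v(\alpha)\le1$. The following reformulation is standard.

**Lemma 1.** *If $\beta_v(\alpha_1)+\beta_v(\alpha_2)>1$, then $r_p^*\le\|v\|_p$. If this sum is less than $1$ whenever $\|v\|_p\le r$, then $r_p^*\ge r$.*

*Proof.* Take $x=0$. The Neyman–Pearson lemma gives optimal tests $T_2\le T_1$ of sizes exactly $\alpha_2,\alpha_1$. Output class one with probability $1-T_1$ and class two with probability $T_2$, and divide any remainder equally among the other classes. At $v$, the first two classes have probabilities $1-\beta_v(\alpha_1)$ and $\beta_v(\alpha_2)$. This proves the first claim.

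For any admissible classifier, class one has probability at least $1-\beta_v(\alpha_1)$ at $v$, and every other class has at most $\beta_v(\alpha_2)$. This proves the second. ∎

For $\lambda>0$, the largest value of power minus $\lambda$ times size, in testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, is (Balle and Wang, 2018)
$$H_\lambda(\mu)=Q\Big(\frac{\log\lambda}\mu-\frac\mu2\Big)-\lambda\,Q\Big(\frac{\log\lambda}\mu+\frac\mu2\Big),\qquad H_\lambda(\infty)=1.$$
It decreases in $\lambda$, and $H_\lambda'(\mu)=\Phi'(\mu^{-1}\log\lambda-\mu/2)>0$. Direct calculation gives
$$\inf_{\lambda>0}\{\lambda\alpha+H_\lambda(\mu)\}=\Phi(\mu-Q^{-1}(\alpha))\qquad(0<\alpha<1),\tag{2}$$
$$-\frac{\partial}{\partial w}H_\lambda\Big(\frac t{\sqrt w}\Big)=\frac{t\sqrt\lambda}{2\sqrt{2\pi}}\,w^{-3/2}\exp\Big(-\frac{w\log^2\lambda}{2t^2}-\frac{t^2}{8w}\Big).\tag{3}$$

For a random variable $R\ge0$, define
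$$F_R(t;\lambda_1,\lambda_2)=\sum_{j=1}^2\big(\lambda_j\alpha_j+\mathbb EH_{\lambda_j}(t/R)\big),$$
$$\rho(R)=\sup\{t>0:F_R(t;\lambda_1,\lambda_2)<1\text{ for some }\lambda_1,\lambda_2>0\},\qquad\rho^*=\sup_{\mathbb ER^2\le1}\rho(R),$$
where $\sup\emptyset=0$. By (2), the constant $R=1$ has $\rho(1)=\rho_G$.

The number $\rho^*$ is finite. Indeed, $F_R<1$ forces $\lambda_j<1/p_2$. Since $\mathbb P(R\le2)\ge3/4$, it also forces $H_{1/p_2}(t/2)<2/3$, which bounds $t$. We set
$$I=[\rho_G,\rho^*+1],\qquad J=[p_2,1/p_2].$$

Finally, suppose $f$ is concave on $[0,1]$, with $\alpha\le f(\alpha)\le1$ and $f(\alpha_1)+f(\alpha_2)\le1$. Its supporting slopes $\lambda_j$ at $\alpha_j$ satisfy
$$f(\alpha)-\lambda_j\alpha\le f(\alpha_j)-\lambda_j\alpha_j\ \text{ for all }\alpha,\qquad\lambda_j\in J.\tag{4}$$
To see that $\lambda_j\in J$, take $\alpha=0$ and $\alpha=1$, and use $f(\alpha_j)\le1-p_2$.

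## 3. General i.i.d. Smoothing

The coordinate distribution in this section may be asymmetric or discrete, and it may change with $d$.

**Theorem 2.** *Let $d\ge d_0$, and let $Z$ have i.i.d. coordinates of variance at most $\sigma^2$. For every $0<p\le\infty$,*
$$r_p^*\le\frac{\sigma}{d^{1/2-1/p}}\left(\frac{\Phi^{-1}(p_1)-\Phi^{-1}(p_2)}2+\frac Cd\right).$$

*Proof.* The central limit theorem is not uniform over distributions of a given variance, so we cannot simply add the coordinates. We first apply a sine, a bounded score familiar from robust statistics (Andrews et al., 1972). A large fourth moment then reduces the variance by enough to pay for the error in the normal approximation. We use the following form of the classical Fourier smoothing estimate, proved in Appendix A.

**Lemma 3.** *There is a random variable $U$ with the following property. Let $\xi_1,\dots,\xi_n$, with $n\ge2$, be centered, i.i.d. and independent of $U$. Suppose $n\mathbb E\xi_1^2=\omega^2\ge1/2$, $n|\mathbb E\xi_1^3|\le h$ and $n\mathbb E\xi_1^4\le h$. Then $\sum_i\xi_i+\sqrt h\,U$ is within Kolmogorov distance $Ch$ of $\mathcal N(0,\omega^2)$.*

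Let $n=\lfloor d/2\rfloor$ and $t\in[\rho_G,\rho_G+1]$. Give $v$ the coordinates $t/\sqrt{2n}$ and $-t/\sqrt{2n}$ alternately, with a final zero if $d$ is odd. Then
$$\|v\|_p\le t\,d^{1/p-1/2}(1+1/d).\tag{5}$$
The variables $D_i=(Z_{2i-1}-Z_{2i})/\sqrt2$ are symmetric and i.i.d., with variance at most $1$. The shift $v$ adds $\epsilon=t/\sqrt n$ to each.

Let $K\ge1$ be chosen below, and let $n$ be large in terms of $K$. Until $K$ is chosen, no constant depends on it. Put
$$M^2=n/K,\qquad\psi(y)=M\sin(y/M),\qquad L=\mathbb E\psi(D_1)^4/n.$$
Since $\arcsin x\ge x+x^3/6$ on $[0,1]$, we have $y^2\ge\psi(y)^2+\psi(y)^4/(3M^2)$. Also $KL\le\mathbb E\psi(D_1)^2\le1$. Therefore
$$\mathbb E\psi(D_1)^2\le\omega^2:=1-KL/3\in[2/3,1].$$
Take independent centered Gaussians $N_i$ such that $X_i=\psi(D_i)+N_i$ has variance exactly $\omega^2$. Then $X_i$ is symmetric and $\mathbb EX_i^4=O(nL+1)$.

The shift turns $X_i$ into $X_i'=X_i+e_i$, where $e_i=\psi(D_i+\epsilon)-\psi(D_i)$. We have $|e_i|\le\epsilon$. Moreover, $e_i$ is an $(\epsilon/M)$-Lipschitz function of $D_i$, so its standard deviation is at most $\epsilon/M$. Hence $X_i'$ has standard deviation $\omega+O(K/n)$, third central moment $O(\epsilon)$, and fourth central moment $O(nL+1)$. By symmetry and $1-\cos x\le x^2/2$,
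$$\sqrt n\,\mathbb EX_i'=\sqrt n\,M\sin(\epsilon/M)\,\mathbb E\cos(D_i/M)=t+O(K/n).$$

Apply Lemma 3 to both sums, after centering and division by $\sqrt n$, with $h=C_1(L+1/n)$. The statistic $S=n^{-1/2}\sum_iX_i+\sqrt h\,U$ is then within Kolmogorov distance
$$\delta=C_2(L+K/n)$$
of $\mathcal N(0,\omega^2)$ before the shift, and within $\delta$ of $\mathcal N(t,\omega^2)$ after it. As $L\le1/K$, we have $\delta\le p_2/2$ when $K\ge4C_2/p_2$ and $n$ is large.

The randomized test $S>\omega Q^{-1}(\alpha_j-\delta)$ has size at most $\alpha_j$ and power at least $\Phi(t/\omega-z_j)-C_3\delta$. The function $\Phi(\mu-z_1)+\Phi(\mu-z_2)$ equals $1$ at $\mu=\rho_G$, and its derivative is at least some $c>0$ on $[\rho_G,2\rho_G+2]$. Since $t/\omega\ge t+\rho_GKL/6$,
$$\beta_v(\alpha_1)+\beta_v(\alpha_2)\ge1+c(t-\rho_G)+\Big(\frac{c\rho_GK}6-2C_2C_3\Big)L-\frac{2C_2C_3K}n.$$
Fix $K$ large enough that the coefficient of $L$ is nonnegative. The right side exceeds $1$ at $t=\rho_G+C/n$ for a suitable $C$. Lemma 1 and (5) finish the proof. ∎

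## 4. Arbitrary Additive Smoothing

We now assume only that $\mathbb E\|Z\|_2^2\le d\sigma^2$. Write $R_Z=\|Z\|_2/(\sigma\sqrt d)$ and $\gamma=(\log d/d)^{1/3}$.

**Theorem 4.**

*(a) For $d\ge d_0$, every such $Z$, and $0<p\le\infty$,*
$$\tau_p(Z)\le\max\{\rho(R_Z),\rho_G\}+C\gamma.$$

*(b) For every $d$, every $R\ge0$ with $\mathbb ER^2\le1$, and $2\le p\le\infty$, we have $\tau_p(\sigma RG)\ge\rho(R)$.*

*Consequently, $\rho^*\le\sup_Z\tau_p(Z)\le\rho^*+C\gamma$ for $d\ge d_0$ and $2\le p\le\infty$.*

*Proof.* For (b), let $0<t<\rho(R)$, and choose $\lambda_1,\lambda_2$ with $F_R(t;\lambda_1,\lambda_2)<1$. If $\|v\|_p\le td^{1/p-1/2}$, then $\|v\|_2\le t$. Conditioning on $R$ gives $\beta_v(\alpha_j)\le\lambda_j\alpha_j+\mathbb EH_{\lambda_j}(t/R)$. Now apply Lemma 1.

For (a), let $s$ be uniform on $\{-1,1\}^d$ and put $\epsilon=t/\sqrt d$, so that $\|\epsilon s\|_p=td^{1/p-1/2}$. We need three lemmas, proved in Appendices B–D. The first holds for each individual value of the noise.

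**Lemma 5.** *For $t\in I$ and $\lambda\in J$, there are tests $T_s$ such that for every $z\in\mathbb R^d$, with $w=\|z\|_2^2/d$,*
$$\mathbb E_s\big[T_s(z+\epsilon s)-\lambda T_s(z)\big]\ge H_\lambda(t/\sqrt w)-Cd^{-1/3}(1+w).$$

The second says that, after a little Gaussian noise is added, the power curve of a typical corner barely exceeds the average curve.

**Lemma 6.** *Let $d\ge2$ and $\eta\ge\epsilon$. Let $b_s$ be the function $\beta_{\epsilon s}$ for the noise $Z'=Z+\eta G$, and let $\bar b=\mathbb E_sb_s$. Then*
$$\mathbb E_s\max_{0\le k\le d}\big(b_s(k/d)-\bar b(k/d)\big)\le C\,\frac\epsilon\eta\sqrt{\log d}.$$

The third converts an error in probability into an error in radius.

**Lemma 7.** *Let $\mathbb ER^2\le1$, $t\in I$, $\lambda_1,\lambda_2\in J$ and $0<\delta\le1/10$. If $F_R(t;\lambda_1,\lambda_2)\le1+\delta$, then $t\le\max\{\rho(R),\rho_G\}+C\delta$.*

We may assume $\tau_p(Z)>\rho_G$. Take any $t\in I$ with $t<\tau_p(Z)$, and let $\eta=\sqrt\gamma$. For large $d$ we have $\eta\ge\epsilon$, and the bound in Lemma 6 is $O(\gamma)$.

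Adding independent noise cannot increase the best power. So Lemma 1 gives $b_s(\alpha_1)+b_s(\alpha_2)\le1$ for every $s$, and the same holds for $\bar b$. Let $\lambda_1,\lambda_2\in J$ be the slopes given by (4) for $f=\bar b$.

Take the tests of Lemma 5 for $\lambda_j$, and round the size of each under $Z'$ up to a multiple of $1/d$. By Lemma 6 and (4),
$$\begin{aligned}\mathbb E\big[T_s(Z'+\epsilon s)-\lambda_jT_s(Z')\big]&\le\mathbb E_s\max_k\big(b_s(k/d)-\lambda_jk/d\big)+\lambda_j/d\\&\le\bar b(\alpha_j)-\lambda_j\alpha_j+C\gamma.\end{aligned}$$
By Lemma 5, the left side is at least $\mathbb EH_{\lambda_j}(t/R_{Z'})-C\gamma$.

By (3), the map $w\mapsto H_\lambda(t/\sqrt w)$ is Lipschitz on $[0,\infty)$, uniformly for $t\in I$ and $\lambda\in J$. Also
$$\mathbb E|R_{Z'}^2-R_Z^2|\le\frac{2\eta}d\,\mathbb E|\langle Z,G\rangle|+\eta^2\le\frac{2\eta}{\sqrt d}+\eta^2=O(\gamma).$$
We may therefore replace $R_{Z'}$ by $R_Z$ at a cost of $O(\gamma)$. Summing over $j$ gives
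$$F_{R_Z}(t;\lambda_1,\lambda_2)\le1+C\gamma.\tag{6}$$
Lemma 7 yields $t\le\max\{\rho(R_Z),\rho_G\}+C\gamma$. For large $d$ this bound is less than $\rho^*+1$. Letting $t$ increase to $\min\{\tau_p(Z),\rho^*+1\}$ proves (a). ∎

The Lipschitz bound and monotonicity also let us replace $R_Z$ by $1$ in (6), at a cost of $C\,\mathbb E(R_Z^2-1)_+$. Thus $\tau_p(Z)\le\rho_G+o(1)$ whenever this expectation tends to zero. A noise can beat the Gaussian in the limit only if its length fails to concentrate.

The proof of Lemma 5 works for any compact intervals $I,J\subset(0,\infty)$. Averaging it over $z$ therefore gives Lemma 3.1 of Wei et al. (2026) with the rate $O(d^{-1/3})$, for arbitrary noise and with shifts restricted to corners of a cube.

We have not computed $C$ and $d_0$. For a specific dimension, the following bound is available.

**Theorem 8.** *Suppose $\mathbb E\|Z\|_2^2\le d\sigma^2$ and $\Lambda:=2\log(5/p_2)<d$. For every $0<p\le\infty$,*
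$$\tau_p(Z)\le\sqrt{\frac{5(1+\Lambda)}{2(1-\Lambda/d)}}.$$

*Proof.* Call the right side $t$. Consider the cones $B_s=\{y:\langle s,y\rangle>\sqrt\Lambda\,\|y\|_2\}$. Hoeffding's inequality in $s$ gives $\mathbb P(Z\in B_s)\le e^{-\Lambda/2}=p_2/5$.

Let $a=s/\sqrt d$ and $\kappa=\sqrt{\Lambda/(d-\Lambda)}$, and let $Z_\perp$ be the component of $Z$ orthogonal to $a$. Then $Z+ta\notin B_s$ exactly when $\kappa\|Z_\perp\|_2-\langle a,Z\rangle\ge t$. In the second moment of the left side, the cross term vanishes under $s\mapsto-s$. Hence
$$\mathbb P(Z+ta\notin B_s)\le(\kappa^2d+1)/t^2<2/5.$$
It follows that some fixed $s$ has $\mathbb P(Z\in B_s)/p_2+2\,\mathbb P(Z+ta\notin B_s)<1$. For this $s$, we have $\beta_{ta}(\alpha_1)\ge\beta_{ta}(\alpha_2)>1/2$. Apply Lemma 1. ∎

For example, take $d=3072$, as in CIFAR-10, and $p_1=1-p_2=0.999$. Then (1) gives $22.4$ for i.i.d. noise, and the generalized Gaussian bound of Kumar et al. gives $10.5$. Theorem 8 gives about $6.73$ for all noise. The limiting constant is $\rho^*=\rho_G\approx3.09$, by the next theorem.

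## 5. Gaussian Mixture Smoothing

It remains to evaluate $\rho^*$. Let $m=Q/\Phi'$ be the Mills ratio, which is strictly decreasing. Let $z_*\approx3.099$ be the unique solution of
$$z=\sqrt{2\pi}+2m(z),$$
and put $p_*=\Phi(z_*)\approx0.99903$.

**Theorem 9.** *The supremum defining $\rho^*$ may be restricted to variables $R$ taking at most two values. If $p_2=1-p_1$, then*
$$\rho^*=\max_{1/2<u\le1}g(u),\qquad g(u)=\frac{Q^{-1}(p_2/u)+Q^{-1}(1/(2u))}{\sqrt u},$$
*and the following hold.*

*(i) The maximizer $u$ is unique. The noise that is $\mathcal N(0,\sigma^2I/u)$ with probability $u$, and zero otherwise, has $\tau_p\ge\rho^*$ for all $d$ and all $p\ge2$.*

*(ii) $\rho^*=\rho_G$ if and only if $p_1\le p_*$.*

*(iii) $\rho^*/\rho_G<\sqrt2$, and this ratio tends to $\sqrt2$ as $p_1\to1$.*

*Proof.* Fix $t,\lambda_1,\lambda_2$, and put $h(w)=\sum_jH_{\lambda_j}(t/\sqrt w)$. The point $(\mathbb ER^2,\mathbb Eh(R^2))$ lies in the convex hull of the graph of $h$. This graph is a connected subset of the plane. By the Fenchel–Bunt refinement of Carathéodory's theorem, the point is a convex combination of two points of the graph. This proves the first claim.

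Now let $\alpha_1=\alpha_2=p_2$. We may take $\lambda_1=\lambda_2=\lambda$, by keeping the better of the two. Put $k(w)=1-H_\lambda(t/\sqrt w)$. This function is bounded and increasing, with $k(0)=0$. By (3), $k''(w)$ has the sign of
$$\frac{t^2}8-\frac{3w}2-\frac{w^2\log^2\lambda}{2t^2}.$$
So $k$ is first convex and then concave. Hence $k(w)/w$ attains its maximum at some $w_*$ in the concave part, and $k'(w_*)=k(w_*)/w_*$.

Replacing $k$ on $[0,w_*]$ by its chord gives an increasing concave function $\hat k\ge k$. By Jensen's inequality,
$$\mathbb Ek(R^2)\le\hat k(1)=u\,k(1/u),\qquad u=\min\{1,1/w_*\}.$$
It therefore suffices to consider the variables $R_u$ that equal $u^{-1/2}$ with probability $u$ and zero otherwise.

For $R_u$, the condition $F<1$ reads
$$1-u+u\big(\lambda p_2/u+H_\lambda(t\sqrt u)\big)<1/2.$$
This requires $u>1/2$. By (2), it then holds for some $\lambda$ exactly when $t<g(u)$. Thus $\rho^*=\sup g$.

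Write $a=Q^{-1}(p_2/u)$ and $b=Q^{-1}(1/(2u))$. Both increase with $u$, and
$$u^{3/2}g'(u)=m(a)+m(b)-\frac{a+b}2.$$
The right side is strictly decreasing in $u$ and tends to $+\infty$ as $u\downarrow1/2$. So $g$ has a unique maximizer, and Theorem 4(b) gives (i).

The maximizer is $u=1$ exactly when $g'(1)\ge0$. At $u=1$ we have $a=\rho_G=\Phi^{-1}(p_1)$, $b=0$ and $m(0)=\sqrt{\pi/2}$. The condition becomes $\Phi^{-1}(p_1)\le z_*$, which proves (ii).

Finally, $a\le\rho_G$ and $b\le0$ give $g(u)<\sqrt2\rho_G$. For fixed $u>1/2$, we have $g(u)/\rho_G\to u^{-1/2}$ as $p_2\to0$. Letting $u\downarrow1/2$ proves (iii). ∎

The atom at zero is not essential: by continuity of $F_R$, a narrow Gaussian in its place loses arbitrarily little.

With $100{,}000$ samples and confidence $99.9\%$, the procedure of Cohen et al. never reports a bound on $p_2$ below about $6.9\times10^{-5}$. At that value $\rho_G\approx3.81$ and $\rho^*\approx3.85$. Even at this extreme, the best noise gains only about one percent in the high-dimensional limit.

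## 6. Input-Dependent Smoothing

Kumar et al. suggest letting the noise depend on the input. We show that this leaves the constant unchanged when the certificate comes from one concave testing bound valid at all inputs, as certificates derived from differential privacy do.

**Theorem 10.** *Let $x\mapsto Y_x$ be a Markov kernel on $\mathbb R^d$ with $\mathbb E\|Y_x-x\|_2^2\le d\sigma^2$ for all $x\in\mathbb R^d$. Let $f:[0,1]\to[0,1]$ be concave, with $f(\alpha_1)+f(\alpha_2)\le1$. Suppose that*
$$\mathbb ET(Y_{x'})\le f(\mathbb ET(Y_x))$$
*for all tests $T$ whenever $\|x'-x\|_p\le r$. Then, for $d\ge d_0$,*
$$r\le\frac{\sigma}{d^{1/2-1/p}}\big(\rho^*+Cd^{-1/3}\big).$$

*Proof.* Constant tests show that $f(\alpha)\ge\alpha$, so (4) supplies $\lambda_1,\lambda_2\in J$. Take $t\in I$ with $td^{1/p-1/2}\le r$; if there is none, we are done. Put $Z_x=Y_x-x$, and let $T_s$ be the tests of Lemma 5 for $\lambda_j$. Apply the hypothesis to $T_s(\cdot-x)$ and $x'=x+\epsilon s$ to obtain
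$$\mathbb ET_s(Z_{x+\epsilon s}+\epsilon s)-\lambda_j\mathbb ET_s(Z_x)\le f(\alpha_j)-\lambda_j\alpha_j.$$

Let $X$ be uniform on a cube so large that $X$ and $X+\epsilon s$ are within total variation distance $d^{-1/3}$ for every $s$. Average the inequality over $x=X$ and over $s$. Replacing $Z_{X+\epsilon s}$ by $Z:=Z_X$ costs at most $d^{-1/3}$. Lemma 5 then gives $F_{R_Z}(t;\lambda_1,\lambda_2)\le1+Cd^{-1/3}$. Conclude with Lemma 7, as in Theorem 4. ∎

Averaging over inputs in this way is a classical invariance argument. Bhaskara et al. (2012) use a reduction of this kind for private linear queries.

## 7. Conclusion

For fixed class probabilities and every $p\ge2$, the best certified radius is $(\rho_G+o(1))\sigma/d^{1/2-1/p}$ for i.i.d. noise and $(\rho^*+o(1))\sigma/d^{1/2-1/p}$ for arbitrary additive noise. Like the earlier bounds, these concern certificates that use only $p_1$ and $p_2$. They do not say which probabilities a trained classifier will attain. We do not claim that the error terms are optimal. The sharp constant remains open for input-dependent schemes whose testing bound varies with the input.

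## References

- Andrews, Bickel, Hampel, Huber, Rogers and Tukey. *Robust Estimates of Location.* Princeton, 1972.
- Balle and Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.
- Bhaskara, Dadush, Krishnaswamy and Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
- Bikelis. Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.* 6, 1966.
- Blum, Dick, Manoj and Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.
- Boucheron, Lugosi and Massart. *Concentration Inequalities.* Oxford, 2013.
- Cohen, Rosenfeld and Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- Dong, Su and Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721, 2021.
- Dvoretzky, Wald and Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 1951.
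- Hayes. Extensions and limitations of randomized smoothing for robustness guarantees. arXiv:2006.04208, 2020.
- Kumar, Levine, Goldstein and Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
- Lecuyer, Atlidakis, Geambasu, Hsu and Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
- Shu et al. Effects of exponential Gaussian distribution on (double sampling) randomized smoothing. ICML, 2024.
- Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- Wei, Bienstock and Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. ICML, 2026. arXiv:2606.08681.
- Wu, Bojchevski, Kuvshinov and Günnemann. Completing the picture: Randomized smoothing suffers from the curse of dimensionality for a large family of distributions. AISTATS, 2021.
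- Yang, Duan, Hu, Salman, Razenshteyn and Li. Randomized smoothing of all shapes and sizes. ICML, 2020.

## A. Proof for Lemma 3

Give $U$ the density proportional to $(\sin(x/4)/x)^4$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-1,1]$.

Let $g$ be the characteristic function of $\xi_1$, and put $g_0(u)=e^{-\omega^2u^2/(2n)}$. We have $\mathbb E(\xi_1-\xi_2)^4\le8h/n$. So for $u^2\le1/h$,
$$|g(u)|^2=\mathbb E\cos\big(u(\xi_1-\xi_2)\big)\le1-\frac{\omega^2u^2}n+\frac{hu^4}{3n}\le e^{-u^2/(6n)}.$$
The same bound holds for $g_0^2$. A centered Gaussian with the variance of $\xi_1$ has fourth moment at most $3h/n$, so Taylor's theorem gives $|g-g_0|\le h(|u|^3+u^4)/(6n)$. Therefore
$$|g^n-g_0^n|\le\frac h6(|u|^3+u^4)e^{-u^2/24}\qquad(u^2\le1/h).$$

Let $N\sim\mathcal N(0,\omega^2)$ be independent of $U$. By Fourier inversion, the Kolmogorov distance between $\sum_i\xi_i+\sqrt h\,U$ and $N+\sqrt h\,U$ is at most
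$$\frac1{2\pi}\int_{u^2\le1/h}\frac{|g^n-g_0^n|}{|u|}\,du\le Ch.$$
The distribution function of $N$ has a uniformly bounded second derivative, and $\mathbb EU=0$. A second-order Taylor expansion shows that $N+\sqrt h\,U$ is within $Ch$ of $N$. ∎

## B. Proof for Lemma 5

Put $\theta=\log\lambda$, $M=d^{1/6}$ and $\psi(y)=M\sin(y/M)$. Define
$$T_s(y)=\mathbf 1\Big\{\epsilon\sum_is_i\psi(y_i)-\frac\theta d\sum_i\psi(y_i)^2>\frac{t^2}2\Big\}.$$
Fix $z$ and let $\delta=d^{-1/3}(1+w)$. We may assume that $\delta$ is below a small constant, since otherwise the claim holds trivially for large $C$. Write
$$\psi_i=\psi(z_i),\qquad c_i=\cos(z_i/M),\qquad V=\frac1d\sum_i\psi_i^2\le w.$$

Let $q(x,\omega)=Q(x/\omega)$ for $\omega>0$, extended continuously to $\omega=0$, $x\ne0$. Its gradient has norm at most $C/\sqrt{x^2+\omega^2}$.

The nonuniform Berry–Esseen theorem (Bikelis, 1966) states that independent centered variables $X_i$ of total variance $B^2>0$ satisfy
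$$\Big|\mathbb P\Big(\sum_iX_i>x\Big)-Q(x/B)\Big|\le\frac{C\sum_i\mathbb E|X_i|^3}{B^3+|x|^3},$$
with $C$ absolute. Consequently, whenever $(x,a)\neq(0,0)$,
$$\big|\mathbb P_s(\langle a,s\rangle>x)-q(x,\|a\|_2)\big|\le\frac{C\|a\|_\infty}{\sqrt{x^2+\|a\|_2^2}}.\tag{7}$$

*Before the shift.* The event $T_s(z)=1$ is $\langle a,s\rangle>\theta V+t^2/2$, where $a_i=\epsilon\psi_i$. Here $\|a\|_2=t\sqrt V$ and $\|a\|_\infty\le td^{-1/3}$.

*After the shift.* Put $\kappa=\cos(\epsilon/M)$ and $\epsilon'=M\sin(\epsilon/M)$. Then
$$\psi(z_i+\epsilon s_i)=\kappa\psi_i+\epsilon'c_is_i.$$
So the event $T_s(z+\epsilon s)=1$ is exactly $\langle a',s\rangle>x'$, where
$$a_i'=\kappa a_i\Big(1-\frac{2\theta\epsilon'c_i}{\epsilon d}\Big),\qquad x'=\frac{t^2}2-\epsilon\epsilon'\sum_ic_i+\theta\kappa^2V+\frac{\theta\epsilon'^2}d\sum_ic_i^2.$$
Both $\kappa$ and $\epsilon'/\epsilon$ are $1+O(1/d)$, and $0\le1-\frac1d\sum_ic_i\le w/(2M^2)\le\delta$. Hence
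$$x'=\theta V-t^2/2+O(\delta),\qquad\|a'\|_2=t\sqrt V+O(\delta),\qquad\|a'\|_\infty=O(\delta).$$

The two points $(\theta V\pm t^2/2,\ t\sqrt V)$ are bounded away from the origin. Indeed, if $V\log(1/p_2)\le t^2/4$, then their first coordinates have absolute value at least $t^2/4$. Otherwise their second coordinate is bounded below. Since $\delta$ is small, (7) and the gradient bound give
$$\mathbb E_s\big[T_s(z+\epsilon s)-\lambda T_s(z)\big]=q(\theta V-t^2/2,\,t\sqrt V)-\lambda\,q(\theta V+t^2/2,\,t\sqrt V)+O(\delta).$$
The main term equals $H_\lambda(t/\sqrt V)$, which is at least $H_\lambda(t/\sqrt w)$. ∎

## C. Proof for Lemma 6

Fix $\alpha$ and $s$, and let $s^{(i)}$ be $s$ with its $i$th sign reversed. Let $T$ be an optimal test for $b_s(\alpha)$, and put $A=T(Z+\eta G+\epsilon s)$. A Gaussian change of measure gives
$$\mathbb ET(Z'+\epsilon s^{(i)})=\mathbb E[AL_i],\qquad L_i=\exp\Big(-\frac{2\epsilon s_iG_i}\eta-\frac{2\epsilon^2}{\eta^2}\Big).$$
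The size constraint does not involve the shift, so $b_{s^{(i)}}(\alpha)\ge\mathbb E[AL_i]$.

The variables $L_i-1$ are independent and centered, with common variance $\nu=e^{4\epsilon^2/\eta^2}-1\le C\epsilon^2/\eta^2$. By Bessel's inequality,
$$\sum_i\big(b_s(\alpha)-b_{s^{(i)}}(\alpha)\big)_+^2\le\sum_i\big(\mathbb E[A(L_i-1)]\big)^2\le\nu\,\mathbb EA^2\le\nu.$$

Any function $f$ on the cube with $\sum_i(f(s)-f(s^{(i)}))_+^2\le\nu$ for all $s$ satisfies $\mathbb P(f>\mathbb Ef+x)\le e^{-x^2/(2\nu)}$ for $x>0$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7). Apply this at $\alpha=k/d$ for each $k$, and take a union bound. The expectation in the lemma is at most
$$\int_0^\infty\min\{1,(d+1)e^{-x^2/(2\nu)}\}\,dx\le C\sqrt{\nu\log d}.\qquad∎$$

## D. Proof for Lemma 7

Choose $r_0\in(0,1)$ with $H_{1/p_2}(\rho_G/r_0)\ge0.9$. Then
$$1.8\,\mathbb P(R<r_0)\le F_R(t;\lambda_1,\lambda_2)\le1.1.$$
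Together with $\mathbb P(R>2)\le1/4$, this gives $\mathbb P(r_0\le R\le2)\ge1/10$.

By compactness, $\partial_yH_\lambda(y/r)$ has a positive lower bound for $y\in I$, $\lambda\in J$ and $r\in[r_0,2]$. For all other $r$, the function $H_\lambda(y/r)$ is nondecreasing in $y$. Thus
$$F_R(t';\lambda_1,\lambda_2)\le1+\delta-c(t-t')\qquad(\rho_G\le t'\le t).$$
Put $t'=t-2\delta/c$. If $t'<\rho_G$, the claim follows. Otherwise $F_R(t';\lambda_1,\lambda_2)<1$, so $t'\le\rho(R)$, and the claim follows again. ∎
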